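# Commit Before You Learn: The Scalable Capacity Region of Multiplayer Bandits with Gaussian Process Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bandit game with $N$ cooperative agents. Each agent sees only its own noisy reward, which depends on everyone's actions, and asks for an average reward of $\lambda_n$. Bistritz and Bambos achieved every quality of service (QoS) vector $\boldsymbol\lambda$ in the interior of the dynamic capacity region, using a search over exponentially many action profiles. We ask which QoS vectors can be achieved with a QoS regret that does not grow with $N$.

We answer this question for large random games. The reward functions are independent Gaussian processes with a known analytic, isotropic kernel, passed through known monotone Lipschitz links. The actions are a priori symmetric, and $\boldsymbol\lambda$ is fixed before the game is drawn. The answer is a convex region $\mathcal C_*$, described by single-agent control problems that share a commitment constraint. If $\boldsymbol\lambda$ lies a known margin inside $\mathcal C_*$, then with high probability over the game, synchronized agents that never communicate keep every agent's expected QoS regret below a constant independent of $N$ and of time. If $\boldsymbol\lambda$ lies a constant average distance outside $\mathcal C_*$, then every algorithm, even a centralized one, incurs $\Omega(N)$ QoS regret per agent. The second case includes feasible QoS vectors.

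## 1 Introduction

In a large wireless network or a team of robots, the reward of an agent depends on the actions of many others in a way that nobody knows in advance. The agents may be unable to meet their demands all at once, yet able to meet them by taking turns. The demands that can be met in this way form the dynamic capacity region.

Bistritz and Bambos [1] showed that this region can be learned from bandit feedback in any game. Their agents treat the gap between demanded and received reward as a queue, called the QoS regret. They communicate in order to find a max-weight action profile within a random subset of the $K^N$ profiles. The price is delay, since an agent may wait an exponentially long time for its share.

For arbitrary games this cannot be avoided, because a single good profile can be hidden among all the others. Section 7 of [1] suggests two reasons why typical large systems should behave better. Agents whose demands are easily met shrink the problem for the rest, and sums over many agents concentrate when the statistics of the game are known. This raises the question that matters for a large system: *which part of the capacity region can be achieved with a delay that is independent of $N$?*

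We answer it for games drawn from a Gaussian process prior, independently across agents (Definition 2). Every agent affects every other, and the interactions may be of any order.

Our main observation is that commitment is a shared resource. An agent can learn which action is good only to the extent that the others have settled on their own actions. Every agent would therefore like to decide last. We show that one constraint captures this conflict: the population must have committed a fraction $q$ of its decisions before it sees the part of the rewards that this fraction determines. The constraint defines a region $\mathcal C_*$, for which we prove the following when $N$ is large.

- **Inside $\mathcal C_*$** by a known margin, every agent has $O(1)$ expected QoS regret, uniformly in $N$ and in time (Theorem 1). The agents know the prior and share a clock. They exchange no messages and know neither $N$ nor the demands of the others.
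- **Outside $\mathcal C_*$** by a constant average distance, the average QoS regret of every algorithm reaches $\Omega(N)$ (Theorem 2).
- **The loss is real.** For every prior in our class, some QoS vectors are well inside the dynamic capacity region and far from $\mathcal C_*$ (Proposition 1).

Thus, in these games, communication and central control add nothing to the scalable region, up to a vanishing average distance. On part of this region, the QoS regret drops from $e^{\Omega(N)}$ for random-subset search to $O(1)$ (Section 4.1).

### 1.1 Related Work

Max-weight scheduling is due to Tassiulas and Ephremides [2], and [1] brought it to unknown games. Operation without messages is known for conflict graphs [3], for queues that compete over servers [4], and for games that satisfy an interdependence condition [5, 6]. These works do not identify the demands that can be met with a delay independent of $N$.

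Gaussian process models of unknown games were used for no-regret learning in [7]. Large games with random pairwise interactions were studied with methods of statistical physics in [8, 9]. These works find that natural learning rules fall short of the optimum, and describe such games as unlearnable. For independent reward functions, our results say exactly how much can be learned in bounded time, by any rule.

The closest work technically concerns spin glasses. Incremental algorithms were introduced by Subag [10] and Montanari [11]. El Alaoui, Montanari and Sellke [12] characterized their value by a control problem for a martingale with $\mathbb E\{M_q^2\}=q$, which is dual to an extended Parisi formula. Our commitment constraint, our stages and our dual formula adapt these ideas. Huang and Sellke [13] proved matching hardness for Lipschitz algorithms in even models, and Huang, Sellke and Sun [14] developed a control description for perceptron-type problems.

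In those works one algorithm reads the whole random instance and controls an aggregate of its output. Here each agent has its own demand and sees one noisy number per turn. The guarantee must hold for every agent in a fixed realization of the game, and the converse assumes no stability of the algorithm. We also use Gaussian conditioning, which is standard in state evolution [15, 16] and in query lower bounds for random matrices [17].

## 2 Problem Formulation

In turn $t$, each agent $n\in[N]$ picks an action $a_n(t)\in[K]$, where $K\ge2$. It receives the reward $r_n(t)=\Psi(\mu_n(\boldsymbol a(t)),z_n(t))\in[0,1]$. The noise variables $z_n(t)$ are i.i.d. and independent of the game, and $\mathbb E\{\Psi(\mu,z)\}=\mu$. This covers both Bernoulli and noiseless rewards. The game is $\mathcal G=(\mu_1,\dots,\mu_N)$.

**Definition 1** (following [1]). The QoS regret of agent $n$ is $R_n(t)=\max\{0,\lambda_nt-\sum_{\tau\le t}r_n(\tau)\}$. The dynamic capacity region $\mathcal C(\mathcal G)$ is the set of $\boldsymbol\lambda\in[0,1]^N$ dominated by a convex combination of the vectors $\boldsymbol\mu(\boldsymbol a)$.

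Let $\varphi(1),\dots,\varphi(K)\in\mathbb R^{K-1}$ be the unit-length vertices of a regular simplex $\Delta$ centered at zero. Each $m\in\Delta$ is the mean of $\varphi$ under a unique distribution $p(m)$ on $[K]$. We represent an action profile by the unit vector
$$x(\boldsymbol a)=N^{-1/2}\left(\varphi(a_1),\dots,\varphi(a_N)\right).$$
The *overlap* $\langle x(\boldsymbol a),x(\boldsymbol a')\rangle$ equals one minus $\frac K{K-1}$ times the fraction of agents whose actions differ.

**Definition 2.** Let $\xi(q)=\sum_{p\ge1}\xi_pq^p$ have nonnegative coefficients, $\xi(1)=1$, and radius of convergence greater than one. Let $\mathfrak F$ be a finite set of nondecreasing, nonconstant, $L$-Lipschitz functions $\mathbb R\to[0,1]$, and give each agent a link $f_n\in\mathfrak F$. The *Gaussian process game* is
$$\mu_n(\boldsymbol a)=f_n\big(H_{n,a_n}(x(\boldsymbol a))\big),\qquad H_{n,k}(x)=\sum_{p\ge1}\sqrt{\xi_p}\,\big\langle g^{(p)}_{n,k},x^{\otimes p}\big\rangle,\tag{1}$$
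where all entries of the tensors $g^{(p)}_{n,k}$ are independent standard Gaussians.

The *fields* $H_{n,k}$ are independent Gaussian processes on the unit ball with covariance $\xi(\langle x,y\rangle)$. The choice $\xi(q)=q$ gives random pairwise interference. The game is drawn once and then stays fixed.

We write $H_n=(H_{n,k})_{k\in[K]}$, and $G$ denotes a standard Gaussian. Constants may depend on $K$, $\xi$ and $\mathfrak F$. The QoS vector is always fixed before the game is drawn.

Our region is built from a decision problem for a single agent.

**Definition 3.** A *plan* $\pi$ consists of a filtration $(\mathcal F_q)_{q\in[0,1]}$, an $\mathcal F_1$-measurable action $A\in[K]$, and a continuous adapted process $Z(q)\in\mathbb R^K$ with $Z(0)=0$. For $q<q'$, the increment $Z(q')-Z(q)$ is independent of $\mathcal F_q$ and has law $\mathcal N(0,(\xi(q')-\xi(q))I)$. With $M(q)=\mathbb E\{\varphi(A)\mid\mathcal F_q\}$, the *value* and the *commitment* of the plan are
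$$U_n(\pi)=\mathbb E\{f_n(Z_A(1))\},\qquad \Gamma_\pi(q)=\mathbb E\{|M(q)|^2\}.$$

The agent watches the qualities of its $K$ actions being revealed gradually. Its commitment is nondecreasing, and equals one once it has decided.

**Definition 4.** The *scalable capacity region* $\mathcal C_*$ is the set of $\boldsymbol\lambda\in[0,1]^N$ for which there are plans $\pi_1,\dots,\pi_N$ with
$$U_n(\pi_n)\ge\lambda_n\ \text{ for all }n,\qquad \frac1N\sum_{n=1}^N\Gamma_{\pi_n}(q)\ge q\ \text{ for all }q\in[0,1].\tag{2}$$
The average distance from it is $d(\boldsymbol\lambda)=\inf_{\boldsymbol\lambda'\in\mathcal C_*}\frac1N\sum_n(\lambda_n-\lambda_n')^+$.

We use three operations on plans.

- *Mixing.* Choosing between plans with an $\mathcal F_0$-measurable coin averages their values and commitments. Hence $\mathcal C_*$ is convex.
- *Freezing.* The frozen plan picks a uniform action at $q=0$ and has $\Gamma\equiv1$. Mixing it in with probability $\gamma$ multiplies $1-\Gamma$ by $1-\gamma$ and costs at most $\gamma$ in value.
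- *Stopping at $u$.* Replace $A$ by an action $A'$ drawn from $p(M(u))$ at time $u$. The commitment is unchanged before $u$ and equals one from $u$ on. Since $\mathbb E\{f_n(Z_{A'}(u))\}=\mathbb E\{f_n(Z_A(u))\}$, the cost in value is at most
$$2L\,\mathbb E\{|Z(1)-Z(u)|\}\le\epsilon(u)\triangleq 2L\sqrt{K(1-\xi(u))}.\tag{3}$$

## 3 Gradual Commitment QoS Learning

Suppose that for a while each agent draws its actions independently from a fixed distribution. Its rewards then reveal the fields at the mean action profile. If this mean has squared norm $u$, the revealed part has variance $\xi(u)$, like $Z(u)$. Our agents use what they learn to sharpen their distributions, which reveals more.

Fix a margin $\delta\in(0,1)$. Let $u_j=1-(1-\delta/8)^j$ for $0\le j\le S$, where $S\ge1$ is the first index with $\epsilon(u_S)\le\delta/8$. Set $u_{S+1}=1$.

**Definition 5.** A *schedule* $\psi$ is a randomized rule that, for $j=1,\dots,S+1$, outputs $M_j\in\Delta$ after reading inputs $Y_1,\dots,Y_{j-1}\in\mathbb R^K$. Its last output is a vertex, $M_{S+1}=\varphi(A)$. Under the *reference input* $Y_j=Z(u_j)$, its value for a link $f$ is $\mathbb E\{f(Z_A(1))\}$, and its Gram matrix is $\Lambda_{ij}(\psi)=\mathbb E\{\langle M_i,M_j\rangle\}$. The target Gram matrix is $\Lambda^\circ_{ij}=u_{\min\{i,j\}}$.

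The *type* of agent $n$ is $(f_n,\ell_n)$, where $\ell_n$ is $\lambda_n+\delta/2$ rounded up to a multiple of $\delta/4$. A schedule *serves* the type $(f,\ell)$ if its value for $f$ is at least $\ell$. Let $\Theta$ be the finite set of types that some schedule serves.

A probability vector $\boldsymbol\beta$ on $\Theta$ is a *feasible histogram* if there are schedules $\psi_\theta$ serving each $\theta\in\Theta$ with $\sum_\theta\beta_\theta\Lambda(\psi_\theta)=\Lambda^\circ$. For a parameter $\chi\le\frac12$, the algorithm stores a finite $\chi$-net $\mathcal T$ of the feasible histograms in $\ell_1$, together with such schedules for each of its points. This table depends on neither $N$ nor $\boldsymbol\lambda$.

The agents learn the histogram of their types through the game. When the agents of one type tend to repeat their actions, everyone sees a correlation between consecutive rewards. To read this signal, define
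$$e_f(\beta)=\mathbb E\{f(G)f(G')\},$$
where $G,G'$ are standard Gaussians with correlation $\xi(\beta/2)$. If $\hat f_i$ are the Hermite coefficients of $f$, then $e_f(\beta)=\sum_i\hat f_i^2\,\xi(\beta/2)^i$. So $e_f$ is continuous and strictly increasing on $[0,1]$. For $j\le S$, the smoothed link $\bar f_{n,j}(v)=\mathbb E\{f_n(v+\sqrt{1-\xi(u_j)}\,G)\}$ is also continuous and strictly increasing.

---

**Algorithm 1** Gradual Commitment QoS Learning

**Parameters:** $\chi$, the table $\mathcal T$, lengths $B_0,B_1,B_2$, and noise levels $\sigma_1,\dots,\sigma_S$.

**Input:** $\lambda_n$ and $f_n$.

After each turn, agent $n$ draws a bit $y_n(t)\sim\mathrm{Bernoulli}(r_n(t))$. In each epoch it starts afresh and runs the following steps.

1. **Poll.** For each $\theta\in\Theta$:
   - Play $B_0$ pairs of turns. In the first turn of a pair, play a uniform action. In the second, repeat it with probability $\frac12$ if your type is $\theta$. Otherwise play a new uniform action.
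   - Average $1_{\{a_n(t)=a_n(t+1)\}}\,y_n(t)y_n(t+1)$ over the pairs, and divide by the known probability that your two actions agree.
   - Clip the result to the range of $e_{f_n}$, and invert $e_{f_n}$ to obtain $\hat\beta_\theta$.
2. **Select.** Draw $\boldsymbol\beta'\in\mathcal T$ with probability proportional to $(3\chi-\|\hat{\boldsymbol\beta}-\boldsymbol\beta'\|_1)^+$, or uniformly if all these weights vanish. Adopt its schedule for your type. Relabel your actions by a uniformly random permutation for the rest of the epoch.
3. **Commit.** For each stage $j=1,\dots,S$:
   - Get $M_j$ from the schedule.
   - In each of $B_1$ turns, *explore* with probability $\chi$ by playing a uniform action. Otherwise draw an action from $p(M_j)$.
   - Let $\hat\mu_{j,k}$ be $K/(\chi B_1)$ times the sum of your bits over the turns of this stage in which you explored action $k$.
   - Set $\hat W_{j,k}=\bar f_{n,j}^{-1}(\hat\mu_{j,k})$, or $0$ if this is undefined. Feed $Y_j\sim\mathcal N(\hat W_j,\sigma_j^2I)$ to the schedule.
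4. **Exploit** (stage $S+1$). Get $A$ from the schedule. In each of $B_2$ turns, explore with probability $\chi$, and otherwise play $A$.

---

The epoch length is $E=2|\Theta|B_0+SB_1+B_2$.

## 4 QoS Regret Analysis

Our main results are the following two theorems.

**Theorem 1.** *For every $\delta\in(0,1)$ there are an integer $N_0$ and parameters for Algorithm 1, depending only on $\delta,K,\xi,\mathfrak F$, such that the following holds. Let $\mathcal G$ be a Gaussian process game with $N\ge N_0$ agents, and let $\boldsymbol\lambda\ge0$ satisfy $\boldsymbol\lambda+\delta\boldsymbol 1\in\mathcal C_*$. Then, with probability at least $1-1/N$ over $\mathcal G$, Algorithm 1 achieves*
$$\mathbb E\Big\{\sup_{t\ge1}R_n(t)\,\Big|\,\mathcal G\Big\}\le\Big(1+\frac1\delta\Big)E\qquad\text{for all }n.\tag{4}$$

**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $\boldsymbol\lambda\in[0,1]^N$. Take any randomized algorithm that knows $\boldsymbol\lambda$ and the prior, and chooses $\boldsymbol a(t)$ from the past actions and rewards of all agents. Then, with probability at least $1-e^{-cN}$ over the Gaussian process game $\mathcal G$,*
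$$\frac1N\sum_{n=1}^N\mathbb E\{R_n(t)\mid\mathcal G\}\ge\big(d(\boldsymbol\lambda)-\varepsilon\big)\,t\qquad\text{for all }t\le cN.\tag{5}$$

When the agents form finitely many classes, the two theorems leave only the boundary undecided.

**Corollary 1.** *Divide the agents into finitely many classes with fixed fractions $\alpha_i>0$, links $f_i$ and demands $\lambda_i$. Let $\mathcal D$ be the set of class demands for which there are plans with $U_i(\pi_i)\ge\lambda_i$ for all $i$ and $\sum_i\alpha_i\Gamma_{\pi_i}(q)\ge q$ for all $q$. As $N\to\infty$, with probability tending to one over the game:*

1. *For demands in the interior of $\mathcal D$, Algorithm 1 with a small enough $\delta$ gives every agent $O(1)$ expected QoS regret at all times.*
2. *For demands outside the closure of $\mathcal D$, the average expected QoS regret of any given algorithm reaches $\Omega(N)$.*

*In particular, for identical agents the transition occurs at $\lambda_*=\sup\{U(\pi):\Gamma_\pi(q)\ge q\text{ for all }q\}$.*

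*Proof.* An interior point has a margin independent of $N$, so Theorem 1 applies. By mixing plans within each class, the class averages of any $\boldsymbol\lambda'\in\mathcal C_*$ lie in $\mathcal D$. In the second case, Jensen's inequality therefore bounds $d(\boldsymbol\lambda)$ below by a positive constant, and Theorem 2 applies. ∎

The lower bound also covers demands that the game can meet.

**Proposition 1.** *There is $\delta>0$ such that, for all large $N$, there is a deterministic $\boldsymbol\lambda$ with $d(\boldsymbol\lambda)\ge\delta$ and $\mathbb P(\boldsymbol\lambda+\delta\boldsymbol1\in\mathcal C(\mathcal G))=1-o(1)$.*

### 4.1 Comparison with random search

Consider identical agents with link $f$, and let $\lambda_0=\mathbb E\{f(G)\}$. Take the plan that freezes with probability $\frac12$, and otherwise picks the largest coordinate of $Z(\frac12)$. It satisfies (2), and its value exceeds $\lambda_0$. Hence $\lambda_*>\lambda_0$.

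The agents cannot all wait for $Z(1)$ and then best respond. For $K=2$, that plan has $\Gamma(q)=\frac2\pi\arcsin\xi(q)<q$ on $(0,1)$.

The algorithm of [1] uses no prior, and its first $t$ profiles lie among the first $t$ entries of a list drawn independently of the game. By Hoeffding's inequality, an entry has average mean reward above $\lambda_0+\eta/2$ with probability at most $e^{-\eta^2N/2}$. For the demand $\lambda_0+\eta$, the average QoS regret of that algorithm thus grows linearly for $e^{\eta^2N/4}$ turns. For every demand in $(\lambda_0,\lambda_*)$, Theorem 1 replaces this $e^{\Omega(N)}$ by $O(1)$.

### 4.2 The main lemmas

The converse uses the max-weight value of the region,
$$h(\boldsymbol w)=\sup_{\boldsymbol\lambda\in\mathcal C_*}\frac1N\sum_nw_n\lambda_n .$$
Once commitment has a price, this problem splits across the agents. For a grid $q_j=j/J$ and prices $\zeta_0,\dots,\zeta_{J-1}\ge0$, define
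$$\Phi_n=\sup_\pi\Big[w_nU_n(\pi)+\sum_{j<J}\zeta_j\big(\Gamma_\pi(q_j)-q_j\big)\Big],\qquad P(\boldsymbol w,\boldsymbol\zeta)=\frac1N\sum_n\Phi_n.\tag{6}$$
By (2), $h(\boldsymbol w)\le P(\boldsymbol w,\boldsymbol\zeta)$. The first lemma shows that there is no duality gap, uniformly in $N$.

**Lemma 1.** *For every $\varepsilon>0$ there is $J$ such that, for all $N$ and $\boldsymbol w\in[0,1]^N$, some $\boldsymbol\zeta\ge0$ with $\sum_j\zeta_j\le J$ satisfies $P(\boldsymbol w,\boldsymbol\zeta)\le h(\boldsymbol w)+\varepsilon$.*

Achievability starts by turning plans into schedules.

**Lemma 2.** *If $\boldsymbol\lambda+\delta\boldsymbol1\in\mathcal C_*$, then every agent's type lies in $\Theta$, and the histogram of the types is feasible.*

Next we remove the interaction. An *epoch policy* chooses each of $E$ actions from a private seed and the agent's earlier bits in the epoch.

**Definition 6.** Given an epoch policy for each agent, the *decoupled system* replaces $H_{n,k}(x(\boldsymbol a(t)))$ by centered Gaussian sequences $X_{n,k}(t)$. These are independent over $(n,k)$ and of all seeds and noise, and have covariance $\xi(Q_{st})$, where
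$$Q_{st}=\frac1N\sum_n\mathbb E\{\langle\varphi(a_n(s)),\varphi(a_n(t))\rangle\}.$$
We denote by $\rho_n$ the expected average reward of agent $n$ over the epoch in this system.

The actions up to turn $t$ depend only on the fields before turn $t$. So $Q$ is well defined by induction, and it is positive semidefinite.

**Lemma 3.** *For all $E,\chi,\varepsilon$ there is $N_0$ such that the following holds for $N\ge N_0$. Suppose that in the decoupled system $Q\succeq\chi I$, and every $a_n(t)$ is uniformly distributed. Then, with probability at least $1-1/N$ over $\mathcal G$, for every agent $n$ the expected average reward over an epoch, given $\mathcal G$, is within $\varepsilon$ of $\rho_n$.*

**Lemma 4.** *There are parameters for Algorithm 1, depending only on $\delta,K,\xi,\mathfrak F$, such that whenever $\boldsymbol\lambda+\delta\boldsymbol1\in\mathcal C_*$, its decoupled system satisfies the assumptions of Lemma 3 and $\rho_n\ge\lambda_n+\delta/4$ for all $n$.*

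## 5 Conclusions

For large games with independent Gaussian process rewards, we identified the demands that can be met with a delay independent of the number of agents. The bottleneck is the order in which the population commits and learns, and communication does not relieve it.

Our constants are not explicit, and $E$ and $N_0$ may be very large when the margin is small. We do not claim that $\Omega(N)$ is the exact order of the QoS regret outside $\mathcal C_*$. Priors with dependent reward functions, such as reciprocal interference, and priors that favor some actions over others remain open.

The proofs below use Hoeffding's inequality, Gaussian concentration, the Sudakov–Fernique inequality, Sudakov's minoration and the volume bound for nets, in their standard forms [18, 19].

## 6 Proof of Lemma 1

Fix $\eta\in(0,1)$ and let $J=\lceil3/\eta^2\rceil$. For a tuple of plans, write $\bar U=\frac1N\sum_nw_nU_n(\pi_n)$ and $\bar\Gamma=\frac1N\sum_n\Gamma_{\pi_n}$. By mixing, the vectors $(\bar U,\bar\Gamma(q_0),\dots,\bar\Gamma(q_{J-1}))$ form a bounded convex set. The minimax theorem gives
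$$P^*\triangleq\min_{\boldsymbol\zeta\ge0,\ \sum_j\zeta_j\le J}P(\boldsymbol w,\boldsymbol\zeta)=\sup_{\pi_1,\dots,\pi_N}\Big[\bar U-J\max_{j<J}\big(q_j-\bar\Gamma(q_j)\big)^+\Big].\tag{7}$$

Frozen plans show that $P^*\ge0$. Take plans within $\eta$ of the supremum. Then $\bar U\ge P^*-\eta$. Since $\bar U\le1$, the maximum in (7) is at most $2/J$. As $\bar\Gamma$ is nondecreasing, $\bar\Gamma(q)\ge q-3/J\ge q-\eta^2$ for all $q$.

Stop all plans at $1-\eta$. Now $\bar\Gamma(q)=1$ for $q\ge1-\eta$, and for smaller $q$,
$$1-\bar\Gamma(q)\le1-q+\eta^2\le(1+\eta)(1-q).$$
Freezing with probability $\eta$ then gives $\bar\Gamma(q)\ge q$ for all $q$. Hence $h(\boldsymbol w)\ge P^*-2\eta-\epsilon(1-\eta)$, and the lemma follows by taking $\eta$ small. ∎

## 7 Proof of Lemma 2

Take plans that satisfy (2) for $\boldsymbol\lambda+\delta\boldsymbol1$, and freeze them with probability $\delta/8$. Let $M_n(q)$ be the martingale of agent $n$. Put $M'_{n,0}=0$, and $M'_{n,i}=M_n(u_{i-1})$ for $1\le i\le S$. The numbers $s_i=\frac1N\sum_n\mathbb E\{|M'_{n,i}|^2\}$ are nondecreasing, $s_0=0$, and
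$$s_i\ge\tfrac\delta8+\big(1-\tfrac\delta8\big)u_{i-1}=u_i\qquad(1\le i\le S).\tag{8}$$

To obtain equality we slow the martingales down. Let $\omega$ be uniform on $[0,1]$ and independent of the plans. For $1\le j\le S$, let
$$\tau_j=\#\{1\le i\le S:\ (1-\omega)s_{i-1}+\omega s_i<u_j\}.$$
These indices are nondecreasing, and $\tau_j\le j$ by (8). Moreover, $\mathbb E\{s_{\tau_j}\}$ is the sum over $i$ of the lengths of $[s_{i-1},s_i]\cap[0,u_j)$, which equals $u_j$.

Define $M_{n,j}=M'_{n,\tau_j}$ for $j\le S$. Let $M_{n,S+1}=\varphi(A_n')$, with $A_n'$ drawn from $p(M_n(u_S))$. For $i\le S$ and $i\le j\le S+1$, the martingale property gives
$$\frac1N\sum_n\mathbb E\{\langle M_{n,i},M_{n,j}\rangle\}=\mathbb E\{s_{\tau_i}\}=u_i.$$
The last diagonal entry is one, so the average Gram matrix is $\Lambda^\circ$.

The increments of $Z$ after $u_{j-1}$ are independent of the first $j$ outputs and the first $j-1$ inputs. Thus a schedule that draws each output from its conditional law, given the earlier outputs and inputs, reproduces the joint law above. By (3), its value is at least $\lambda_n+\delta-\delta/8-\epsilon(u_S)\ge\lambda_n+3\delta/4\ge\ell_n$.

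For each type that is present, take the uniform mixture of the schedules of its agents. For any other type in $\Theta$, take any schedule that serves it. These schedules show that the histogram is feasible. ∎

## 8 Proof of Lemma 3

We need a statement about each agent in a fixed game. To obtain it, we run $m=\lceil\log^2N\rceil$ copies of the epoch in the same game, with independent seeds and noise. The policies use only the bits. So we may generate each bit as $1_{\{\omega\le\mu_n(\boldsymbol a(t))\}}$, with a new uniform variable $\omega$ for every agent, copy and turn.

### 8.1 Coupling the two systems

Order the $D=mE$ plays by turn, and then by copy. Let $\hat\Sigma$ be the $D\times D$ matrix obtained by applying $\xi$ to the overlaps of the profiles played. Let $\Sigma$ have entries $\xi(Q_{st})$ within a copy, and zero between copies. Since $Q$ has unit diagonal, the Schur product theorem gives $Q^{\circ p}\succeq\chi I$ for all $p\ge1$. Hence $\Sigma\succeq\chi I$.

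Each profile is determined by the seeds, the variables $\omega$ and the earlier field values. Given these, the fields at the next profile are Gaussian, with the usual conditional mean and variance. We can therefore realize the $D$ values of $H_{n,k}$ as $\hat Cv_{n,k}$. Here $\hat C$ is the lower triangular Cholesky factor of $\hat\Sigma$, and the $v_{n,k}$ are independent standard Gaussian vectors.

Let $C$ be the Cholesky factor of $\Sigma$. The vectors $Cv_{n,k}$, with the same seeds and variables $\omega$, drive $m$ independent copies of the decoupled system.

If $\|\hat\Sigma-\Sigma\|_F\le\chi/2$, then
$$\|\hat C-C\|_F\le\frac{2\sqrt D}{\chi}\,\|\hat\Sigma-\Sigma\|_F,\tag{9}$$
and the same holds for leading principal blocks. To see this, differentiate $\Sigma=CC^\top$ along the segment from $\Sigma$ to $\hat\Sigma$. The matrix $C^{-1}\dot C$ is the lower triangle of $C^{-1}\dot\Sigma C^{-\top}$ with its diagonal halved. On the segment we have $\|C\|\le\sqrt D$ and $\|C^{-1}\|^2\le2/\chi$, which gives (9).

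### 8.2 The two systems stay close

Let $\eta_t=D^{3t}N^{-1/2}\log N$, so that $\eta_E\to0$. Call an agent *flagged* in a given copy and turn $t$ if its $\omega$ is within $\eta_t$ of its mean reward in the decoupled system. This has probability at most $2\eta_t$.

The decoupled agents are independent. By Gaussian concentration and Hoeffding's inequality, the following hold except with probability $o(1/N)$:

- $|v_{n,k}|\le D$ for all $n$ and $k$.
- Every overlap in the decoupled copies is within $\eta_0$ of its mean. The mean is $Q_{st}$ within a copy. It is zero between copies, because the actions are uniform.
- In each copy, at most $3\eta_tN$ agents are flagged in turn $t$.

On this event, we show by induction that all real and decoupled field values in turn $t$ differ by at most $\eta_t/L$. Suppose this holds before turn $t$. An agent that was not flagged before $t$ in a copy then has the same bits before $t$, and the same actions through $t$, in both systems.

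So in each copy, at most a fraction $3\sum_{1\le s<t}\eta_s\le4\eta_{t-1}$ of the agents differ. The real overlaps through turn $t$ are thus within $17\eta_{t-1}$ of the decoupled means. The function $\xi$ is $\xi'(1)$-Lipschitz on $[-1,1]$. By (9), the field values in turn $t$ differ by $O(D^{5/2}\eta_{t-1})$, which is at most $\eta_t/L$ for large $N$.

### 8.3 Concluding the proof

Fix an agent $n$. Its decoupled copies are independent, and it is flagged somewhere in a given copy with probability $o(1)$. Except with probability $e^{-\Omega(m)}$, it is flagged in at most $\varepsilon m/4$ copies, and the average of its decoupled bits is within $\varepsilon/4$ of $\rho_n$. On the event of Section 8.2, the average of its real bits is then within $\varepsilon/2$ of $\rho_n$.

Given $\mathcal G$, the real copies are i.i.d. So, except with probability $e^{-\Omega(m)}$, the same average is within $\varepsilon/2$ of the agent's expected average reward given $\mathcal G$. Since $Ne^{-\Omega(m)}=o(1/N)$, a union bound over the agents completes the proof. ∎

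## 9 Proof of Lemma 4

This section concerns only the decoupled system. We take $\chi=1/\nu$ and $B_1=\nu^2$ for a large integer $\nu$, and choose $B_0$ and the $\sigma_j$ as functions of $\nu$. All limits are as $\nu\to\infty$. They are uniform over $N$, $n$, $B_2$, the links, and all $\boldsymbol\lambda$ with $\boldsymbol\lambda+\delta\boldsymbol1\in\mathcal C_*$. Let $\boldsymbol\beta$ be the true histogram, which is feasible by Lemma 2.

### 9.1 The polls are independent of the stages

The poll actions are uniform and do not depend on the fields. Two distinct poll turns have $Q_{st}=\beta_\theta/2$ if they form a pair in the poll for $\theta$, and $Q_{st}=0$ otherwise.

We claim that $Q_{st}=0$ for every poll turn $s$ and stage turn $t$. Suppose this holds for the stage turns before $t$. Then the fields in those turns are independent of the agent's poll data. They are also i.i.d. over the actions, so the relabeled fields are independent of the permutation in Step 2. Hence $a_n(t)$ is uniform given the poll data, which proves the claim for $t$. In particular, all actions are uniform.

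### 9.2 The selected schedules fit together

The pairs in the poll for $\theta$ are i.i.d., and the normalized statistic in Step 1 is bounded with mean $e_{f_n}(\beta_\theta)$. The inverse of $e_{f_n}$ is uniformly continuous. So $\hat{\boldsymbol\beta}\to\boldsymbol\beta$ in probability, uniformly, as $B_0\to\infty$.

When $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le\chi$, the weights in Step 2 sum to at least $\chi$. The selection probabilities are therefore Lipschitz there, with a constant that depends only on $\chi$ and $|\mathcal T|$. Choose $B_0$ so large that the law of each agent's selection is within $\chi$, in total variation, of the law obtained from $\hat{\boldsymbol\beta}=\boldsymbol\beta$.

The latter law is the same for all agents, and is supported on feasible histograms within $3\chi$ of $\boldsymbol\beta$. Let $\psi_n$ be the mixture of schedules that agent $n$ runs. Then $\psi_n$ serves the type of agent $n$, and
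$$\frac1N\sum_n\Lambda(\psi_n)=\Lambda^\circ+o(1).\tag{10}$$

### 9.3 The stages reproduce the reference input

We prove the following by induction on $j\le S+1$.

> $(\mathrm I_j)$ For distinct turns $s,t$ in stages $i,i'\le j$, the entry $Q_{st}$ equals a number $\bar Q_{ii'}$ that depends only on the stages, and $\bar Q_{ii'}=\Lambda^\circ_{ii'}+o(1)$.

The inputs $Y_i$ are computed from the exploration turns alone. By Section 9.1, they are independent of the selected schedule, of its seed, and of the coins used to sample from $p(M_i)$. Each turn is an exploration turn with probability $\chi$. So for distinct turns in stages $i$ and $i'$,
$$\Big|Q_{st}-\frac1N\sum_n\mathbb E\{\langle M_{n,i},M_{n,i'}\rangle\}\Big|\le4\chi.\tag{11}$$
Given the history before stage $i$, the actions in that stage are i.i.d., and $\varphi$ of the relabeled action has mean $(1-\chi)M_i$. Since $M_1$ reads no input, (10) and (11) give $(\mathrm I_1)$.

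Assume $(\mathrm I_j)$ for some $j\le S$, and fix an agent. The matrix $\Lambda^\circ$ is positive definite, so $(\bar Q_{ii'})_{i,i'\le j}$ is too for large $\nu$. The agent's relabeled fields in a turn $t$ of stage $i\le j$ can therefore be written as
$$X(t)=W_i+\sqrt{1-\xi(\bar Q_{ii})}\;G_t.\tag{12}$$
Here the $W_i\in\mathbb R^K$ are centered Gaussian with covariances $\xi(\bar Q_{ii'})I$, and the $G_t$ are independent standard Gaussian vectors.

Given $W_j$, the estimate $\hat\mu_{j,k}$ has variance at most $K/(\chi B_1)=o(1)$. Its mean is $\bar f_{n,j}(W_{j,k})+o(1)$, because $f_n$ is Lipschitz and $\bar Q_{jj}\to u_j$. The coordinates of $W_j$ have variance at most one, and $\bar f_{n,j}$ is continuous and strictly increasing. Hence $\hat W_j-W_j\to0$ in probability.

This convergence is uniform and does not involve $\sigma_j,\dots,\sigma_S$. We can thus let $\sigma_j\to0$ so slowly that
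$$(\hat W_j-W_j)/\sigma_j\to0\quad\text{in probability}.\tag{13}$$

Condition on the fields, the $W_i$ and the $\hat W_i$. By (13) for the stages $i\le j$, replacing each $Y_i\sim\mathcal N(\hat W_i,\sigma_i^2I)$ by a draw from $\mathcal N(W_i,\sigma_i^2I)$ changes the joint law by $o(1)$ in total variation. After this replacement, $(Y_1,\dots,Y_j)$ is centered Gaussian. Its covariance converges to that of $(Z(u_1),\dots,Z(u_j))$, which is nonsingular.

So the inputs are within $o(1)$ of the reference input in total variation. The same then holds for the outputs $M_1,\dots,M_{j+1}$. This step needs no continuity of the schedule.

By (12), the turns within each stage $i\le j$ are exchangeable, and the estimates are symmetric functions of them. Thus the new entries of $Q$ again depend only on the stages. Now (10) and (11) give $(\mathrm I_{j+1})$.

### 9.4 Concluding the proof

Let $t$ be a turn of the last stage. By $(\mathrm I_{S+1})$, the same replacement argument shows that $(Y_1,\dots,Y_S,X(t))$ is within $o(1)$ in total variation of $(Z(u_1),\dots,Z(u_S),Z(1))$. So the expected reward of agent $n$ in this turn is at least $\ell_n-o(1)$.

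Fix $\nu$ such that this error is at most $\delta/8$ and $\bar Q$ is positive definite. Then choose $B_2$ so that the last stage fills at least a fraction $1-\delta/8$ of the epoch. This gives $\rho_n\ge\ell_n-\delta/4\ge\lambda_n+\delta/4$.

Finally, $Q$ is block diagonal. Each poll block has eigenvalues at least $\frac12$. The stage block is a positive semidefinite matrix plus a diagonal matrix with entries $1-\bar Q_{jj}\ge1-(1-\chi)^2\ge\chi$. Hence $Q\succeq\chi I$. ∎

## 10 Proof of Theorem 1

Take the parameters of Lemma 4, and apply Lemma 3 with $\varepsilon=\delta/8$. With probability at least $1-1/N$, the game gives every agent an expected average reward of at least $\lambda_n+\delta/8$ per epoch. Fix such a game and an agent $n$.

Let $D_e$ be $\lambda_n$ minus the agent's average reward in epoch $e$. Given the game, these variables are i.i.d., lie in an interval of length one, and have mean at most $-\delta/8$. Hoeffding's lemma gives $\mathbb E\{e^{\delta D_e}\mid\mathcal G\}\le1$. By the maximal inequality for nonnegative supermartingales,
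$$\mathbb P\Big(\sup_{i\ge0}\sum_{e=1}^iD_e\ge v\,\Big|\,\mathcal G\Big)\le e^{-\delta v}\qquad\text{for all }v\ge0.$$
An unfinished epoch adds at most $E$ to the QoS regret. So $\sup_tR_n(t)\le E\,(1+\sup_{i\ge0}\sum_{e\le i}D_e)$, and integrating the tail gives (4). ∎

## 11 Proof of Theorem 2

### 11.1 Proof sketch

After $T$ turns, the algorithm has seen the game only on a $T$-dimensional subspace. We project a profile that it plays onto the earlier subspaces. Along these projections, the fields of each agent evolve like the process $Z$ of a plan. A projection of squared norm $q$ predicts the profile with squared error $1-q$, which is the commitment constraint.

The algorithm can choose the $T$ coordinates of the profile with hindsight. However, $T$ numbers cannot bias an average over $N\gg T$ agents.

### 11.2 What the algorithm has seen

Since $\mathcal C_*$ is convex and bounded, the minimax theorem gives $\boldsymbol w\in[0,1]^N$ with
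$$d(\boldsymbol\lambda)=\frac1N\sum_nw_n\lambda_n-h(\boldsymbol w).\tag{14}$$
Take $J$ and $\boldsymbol\zeta$ from Lemma 1, and let $T\le N$.

Let $V_0=\{0\}$. Obtain $V_t$ from $V_{t-1}$ by adjoining $x(\boldsymbol a(t))$. If that vector is already in $V_{t-1}$, adjoin instead the first standard basis vector outside $V_{t-1}$. Let $e_t$ be the resulting Gram–Schmidt unit vector, and let $\Pi_t$ be the projection onto $V_t$.

Let $\mathcal O_0$ be generated by the algorithm's seed and all noise variables. Let $\mathcal O_t$ be generated by $\mathcal O_{t-1}$ and the values of all fields on the unit ball of $V_t$. By induction, the rewards up to turn $t$ are $\mathcal O_t$-measurable, and $\boldsymbol a(t)$ and $e_t$ are $\mathcal O_{t-1}$-measurable.

Given $\mathcal O_t$, the residual fields $H_{n,k}-H_{n,k}\circ\Pi_t$ are independent centered Gaussian processes with covariance
$$\xi(\langle x,y\rangle)-\xi(\langle\Pi_tx,\Pi_ty\rangle).\tag{15}$$
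This holds for $t=0$. For the induction step, note that $V_t$ is fixed given $\mathcal O_{t-1}$. The previous residual is the sum of $H\circ\Pi_t-H\circ\Pi_{t-1}$ and $H-H\circ\Pi_t$. These two parts are uncorrelated by (15) for $t-1$, and $\mathcal O_t$ reveals exactly the first part.

### 11.3 Bounding a fixed combination of the directions

Fix a deterministic unit vector $b\in\mathbb R^T$. Put $x_t=\sum_{i\le t}b_ie_i$ and $s_t=\sum_{i\le t}b_i^2$. The vector $x_t$ is $\mathcal O_{t-1}$-measurable, and $\Pi_{t-1}x_t=x_{t-1}$.

By (15), the increments $H_n(x_t)-H_n(x_{t-1})$ are independent of $\mathcal O_{t-1}$ and independent over $n$, with law $\mathcal N(0,(\xi(s_t)-\xi(s_{t-1}))I)$. Interpolate them with independent Brownian bridges. This gives independent processes $Z_1,\dots,Z_N$, distributed as in Definition 3, with $Z_n(s_t)=H_n(x_t)$.

For $j<J$, let $t_j$ be the index with $s_{t_j-1}\le q_j<s_{t_j}$. Let $\mathcal H_j$ be generated by $\mathcal O_{t_j-1}$ and the paths of all $Z_n$ up to $q_j$. These $\sigma$-algebras increase with $j$, and the increments after $q_j$ are independent of $\mathcal H_j$. The vector $x_{t_j}$ is $\mathcal H_j$-measurable, and
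$$|x_T-x_{t_j}|^2=1-s_{t_j}\le1-q_j.\tag{16}$$

Let $m_{n,j}$ be the point of $\Delta$ nearest to the $n$-th block of $\sqrt N\,x_{t_j}$. Define
$$F_{n,J}(z;m_0,\dots,m_{J-1})=\max_k\Big[w_nf_n(z_k)+\sum_{j<J}\zeta_j\big(1-q_j-|\varphi(k)-m_j|^2\big)\Big],\tag{17}$$
and let $\Xi(b)=\frac1N\sum_nF_{n,J}(Z_n(1);m_{n,0},\dots,m_{n,J-1})$. We claim that
$$\mathbb P\big(\Xi(b)>P(\boldsymbol w,\boldsymbol\zeta)+\varepsilon\big)\le e^{-N\varepsilon^2/(2L^2)}.\tag{18}$$

To prove this, define backwards in $j$
$$F_{n,j}(z;m_0,\dots,m_{j-1})=\max_{m_j\in\Delta}\mathbb E\big\{F_{n,j+1}\big(z+Z(q_{j+1})-Z(q_j);m_0,\dots,m_j\big)\big\}.$$
These functions are continuous, and $L$-Lipschitz in $z$. Measurable maximizers, including the one in (17), define a plan $\pi$ in which $m_j$ is $\mathcal F_{q_j}$-measurable. The conditional mean is the best predictor, so $\mathbb E\{|\varphi(A)-m_j|^2\}\ge1-\Gamma_\pi(q_j)$. Comparing with (6) gives $F_{n,0}(0)\le\Phi_n$.

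Write $\bar F_j=\sum_nF_{n,j}(Z_n(q_j);m_{n,0},\dots,m_{n,j-1})$. Given $\mathcal H_j$, the points $m_{n,j}$ are fixed. Then $\bar F_{j+1}$ is an $L\sqrt N$-Lipschitz function of the next Gaussian increments, with mean at most $\bar F_j$. Gaussian concentration gives, for $\kappa>0$,
$$\mathbb E\big\{e^{\kappa\bar F_{j+1}}\mid\mathcal H_j\big\}\le\exp\Big(\kappa\bar F_j+\tfrac12\kappa^2L^2N\big(\xi(q_{j+1})-\xi(q_j)\big)\Big).$$
Iterating over $j$ and applying Markov's inequality with $\kappa=\varepsilon/L^2$ proves (18).

### 11.4 Continuity of the fields

Stack the tensors $g^{(p)}_{n,k}$ into one tensor of order $p+1$, all of whose dimensions are at most $NK$. Its injective norm is the maximum of its multilinear form over unit vectors.

For $c_i\in[-1,1]$ we have $1-\prod_ic_i\le\sum_i(1-c_i)$. The Sudakov–Fernique inequality therefore compares this form with a sum of $p+1$ independent linear forms. It bounds the expected norm by $(p+1)\sqrt{NK}$. By Gaussian concentration, the norm exceeds $4p\sqrt{NK}$ with probability at most $e^{-2p^2N}$.

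On the unit ball, the degree-$p$ term is Lipschitz with constant $p\sqrt{\xi_p}$ times this norm. So, with probability at least $1-2e^{-2N}$,
$$\frac1N\sum_n|H_n(x)-H_n(y)|^2\le C_0^2\,|x-y|^2\qquad\text{for all }|x|,|y|\le1,\tag{19}$$
where $C_0=4\sqrt K\sum_pp^2\sqrt{\xi_p}<\infty$.

### 11.5 Bounding the QoS regrets

Choose $\eta\in(0,1)$ with $(LC_0+3J)\eta\le\varepsilon$. Let $T=\lfloor c_1N\rfloor$, where $c_1\in(0,1]$ satisfies $c_1\log(3/\eta)\le\varepsilon^2/(4L^2)$. The unit sphere of $\mathbb R^T$ has an $\eta$-net with at most $(3/\eta)^T$ points. By (18) and a union bound, except with probability $e^{-\Omega(N)}$, the bound (19) holds and $\Xi(b)\le P(\boldsymbol w,\boldsymbol\zeta)+\varepsilon$ for every $b$ in the net.

On this event, let $\boldsymbol a$ be any of the first $T$ profiles played. Since $x(\boldsymbol a)$ is a unit vector in $V_T$, some $b$ in the net has $|x(\boldsymbol a)-x_T|\le\eta$. Projection onto $\Delta$ does not increase the distance to $\varphi(a_n)$. So (16) gives
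$$\frac1N\sum_n|\varphi(a_n)-m_{n,j}|^2\le|x(\boldsymbol a)-x_{t_j}|^2\le1-q_j+3\eta .$$
Taking $k=a_n$ in (17), and using (19) and Lemma 1, we obtain
$$\frac1N\sum_nw_n\mu_n(\boldsymbol a)\le\Xi(b)+(LC_0+3J)\eta\le h(\boldsymbol w)+3\varepsilon.\tag{20}$$

By Markov's inequality, for all games outside a set of probability $e^{-\Omega(N)}$, the conditional probability that (20) fails in one of the first $T$ turns is at most $\varepsilon$. For such a game and $t\le T$, (14) yields
$$\frac1N\sum_n\mathbb E\{R_n(t)\mid\mathcal G\}\ge\frac1N\sum_nw_n\Big(\lambda_nt-\sum_{\tau\le t}\mathbb E\{\mu_n(\boldsymbol a(\tau))\mid\mathcal G\}\Big)\ge\big(d(\boldsymbol\lambda)-4\varepsilon\big)t.$$
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## 12 Proof of Proposition 1

We show that a population that knows the game can give a small group almost its largest possible reward. The geometric step is Milman's net argument for Dvoretzky's theorem [20].

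Let $\mathcal A$ be the set of profiles in which the first $\lceil N/2\rceil$ agents play action $1$. By the Gilbert–Varshamov bound, it contains $e^{\Omega(N)}$ profiles at pairwise Hamming distance at least $N/10$. Their overlaps lie in $[0,0.9]$. Sudakov's minoration gives
$$W\triangleq\mathbb E\Big\{\max_{\boldsymbol a\in\mathcal A}H_{1,1}(x(\boldsymbol a))\Big\}\ge c_0\sqrt N$$
for a constant $c_0>0$.

Fix $\varepsilon\in(0,\frac1{16})$. Let $\mathcal S$ be the first $\lfloor\alpha N\rfloor$ agents, where $\alpha\in(0,\frac12]$ is small in terms of $\varepsilon$. Let $v(\boldsymbol a)=(H_{n,1}(x(\boldsymbol a)))_{n\in\mathcal S}$.

For a unit vector $u$, the process $\langle u,v(\boldsymbol a)\rangle$ has the same law as $H_{1,1}(x(\boldsymbol a))$. So its maximum over $\mathcal A$ lies in $(1\pm\varepsilon)W$, except with probability $2e^{-\varepsilon^2c_0^2N/2}$. For small $\alpha$, this holds with probability $1-o(1)$ on a whole $\varepsilon$-net of unit vectors. On that event,
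$$\max_{\boldsymbol a\in\mathcal A}|v(\boldsymbol a)|\le(1+3\varepsilon)W,\qquad \max_{\boldsymbol a\in\mathcal A}\langle u,v(\boldsymbol a)\rangle\ge(1-3\varepsilon)W\quad\text{for every unit }u.$$
Hence every unit vector $u$ has a profile $\boldsymbol a\in\mathcal A$ with $|v(\boldsymbol a)/W-u|^2\le15\varepsilon$.

Given a probability vector $\boldsymbol w$ on $\mathcal S$, apply this to $u_n=\sqrt{w_n}$. Let $\mathcal B=\{n\in\mathcal S:v_n(\boldsymbol a)<1/\varepsilon\}$. For small $\alpha$,
$$\Big(\sum_{n\in\mathcal B}w_n\Big)^{1/2}\le\sqrt{15\varepsilon}+\frac{\sqrt\alpha}{\varepsilon c_0}\le4\sqrt\varepsilon.$$
By the minimax theorem, there is a distribution on $\mathcal A$ under which every $n\in\mathcal S$ has $v_n\ge1/\varepsilon$ with probability at least $1-16\varepsilon$. Such an agent has mean reward at least $(1-16\varepsilon)f_n(1/\varepsilon)$.

Let $c_2=\frac12\min_{f\in\mathfrak F}\mathbb E\{f(G)\}>0$. Frozen plans give $2c_2\boldsymbol1\in\mathcal C_*$. By Theorem 1, and since $\mathcal C(\mathcal G)$ is closed, $c_2\boldsymbol1\in\mathcal C(\mathcal G)$ with probability $1-o(1)$.

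Set $\lambda_n=(1-\varepsilon)(1-16\varepsilon)f_n(1/\varepsilon)$ on $\mathcal S$, and $\lambda_n=0$ elsewhere. By convexity, $\boldsymbol\lambda+\varepsilon c_2\boldsymbol1\in\mathcal C(\mathcal G)$ with probability $1-o(1)$.

Every plan has $U_n(\pi)\le\mathbb E\{f_n(\max_kZ_k(1))\}<\sup f_n$. For small $\varepsilon$, each demand in $\mathcal S$ exceeds this expectation by at least $\varepsilon$. Thus $d(\boldsymbol\lambda)\ge\varepsilon\alpha/2$ for large $N$, and we take $\delta=\varepsilon\min\{c_2,\alpha/2\}$. ∎
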